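# Codes or Copies: Tight Read Bounds for Locally Built SSD-Resident Vector Indexes

Claude

*Autonomous unpublished manuscript*

## Abstract

An SSD-resident vector index can save page reads by keeping codes in DRAM, as RaBitQ-SSD does, or by storing extra copies on the SSD. We ask whether the two savings can be combined. We study *local* indexes, in which a rule fixed in advance assigns vectors to groups, and each group computes its DRAM summary and SSD records from its own contents. The search may be fully adaptive, and the address space has polynomial size. IVF designs with independently trained centroids are local, whereas proximity graphs are not.

For a Poisson sample of expected size $N$ from any distribution, we show that every local index can be replaced by two non-interacting, non-adaptive ones. One only thresholds the DRAM summaries, and the other uses no summaries. For a fixed loss in recall@$k$, this costs a factor $O(\log N)$ in reads and a constant factor in the number of records, where a record may hold a whole group.

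On the standard random instance, with groups of size $N^{o(1)}$, we then determine the optimal read exponent. It is the minimum of what memory achieves alone and what SSD space achieves alone. On this instance, with subpolynomial replication and page size and recall tending to one, the memory of an idealized Split-RaBitQ index can be reduced by a factor of $\pi\ln 2\approx 2.18$ at the same read exponent. No such local index does better.

## 1 Introduction

When a vector collection outgrows DRAM, the cost of nearest-neighbor search is largely the number of SSD pages that a query reads. Partitioning-based indexes have two ways to lower this number.

The first is to spend DRAM. RaBitQ-SSD [1] keeps a prefix of each RaBitQ code [2] in memory and fetches a vector only if the prefix fails to rule it out. A longer prefix leaves fewer survivors. The second is to spend SSD space. SPANN [3] and locality-sensitive filters [4, 5, 6] write each vector to several buckets, so that a query meets its neighbor after opening fewer of them.

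Each resource is well understood in isolation. The limits of per-vector codes follow from work on identification and testing under a rate constraint [7, 8, 9]. The limits of non-adaptive bucketing without memory were found by Andoni, Laarhoven, Razenshteyn and Waingarten [5]. Neither result bounds an index that has both resources, and one might expect their savings to multiply.

A joint bound faces two challenges. First, searches are adaptive: the pipeline of [1] uses every completed read to decide which reads to issue next. Second, a query sees all the codes at once. It can rank a shared page by the combined evidence of many vectors, even when none of them looks promising alone.

In this paper, we show that neither ability helps much when the index is built group by group. We make the following contributions.

- We prove a splitting theorem (§3). For independently sampled data, any distance without ties and any $k$, a local index is matched by a memory-only index and a disk-only index run side by side. With polynomially many addresses and a fixed loss in recall, the overhead in reads is logarithmic.
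- We determine the optimal read exponent of local indexes with groups of size $N^{o(1)}$ on the random instance (§4). The formula covers memory, replication, page size and recall. The lower bound holds in every dimension and is attained once $D\ge\log^3N$.
- We compute the exponent of an idealized Split-RaBitQ index on the same instance (§5). Its memory is exactly $\pi\ln2$ times the optimum for such indexes with subpolynomial replication and page size.

The results concern reads and storage. We do not charge for computation or for data-independent tables such as codebooks.

## 2 Preliminaries

We write $\log$ for the base-two logarithm and $y_+=\max\{y,0\}$.

### 2.1 Collections and Queries

The collection consists of a Poisson($N$) number of independent draws from a distribution $\gamma$. The query $q$ is drawn independently from a second distribution. We write $\mathbb P_0$ and $\mathbb E_0$ for this experiment.

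We also use *planted* queries. Let $\kappa(x,q)\ge0$ satisfy $\int\kappa(x,q)\,d\gamma(x)=1$ for every $q$. Draw $q$, draw $X$ with density $\kappa(\cdot,q)$ relative to $\gamma$, and add $X$ to the collection, unmarked, before the index is built. We write $\mathbb P$ and $\mathbb E$ for this experiment.

The **random instance** with correlation $\beta\in(0,1)$ has uniform data and queries on $\{\pm1\}^D$, and
$$\kappa(x,q)=\prod_{i=1}^D(1+\beta x_iq_i).$$
Thus each coordinate of $q$ agrees with $X$ independently with probability $(1+\beta)/2$. If $D/\log N\to\infty$, then $X$ is the nearest neighbor of $q$ with probability $1-o(1)$. This is the hard instance of [5], with a Poisson collection size. We put $s=\sqrt{1-\beta^2}$.

### 2.2 Local Indexes

A **local index** has a seed that is independent of the collection and the query. The seed may contain rotations, hash functions, or centroids trained on a separate sample. Given the seed, the index works as follows.

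1. **Assignment.** Each vector $x$ independently joins group $g$ with some probability $c(g\mid x)$. There are finitely many groups.
2. **Construction.** From its contents $C_g$ and private coins, group $g$ computes a DRAM summary $M_g$ with finitely many possible values. It also chooses a set $W_g$ of SSD addresses and writes one record at each. Records are arbitrary.
3. **Search.** The search sees $q$ and all the summaries $M=(M_g)_g$. It reads addresses adaptively, and each read returns all records at that address.

The parameters below must hold for every seed.

| Parameter | Requirement |
|---|---|
| Group size $K$ | $\mathbb E_0\lvert C_g\rvert\le K$ for every $g$ |
| Memory $m$ | the entropy of $M$ under $\mathbb P_0$ is at most $mN$ bits |
| Replication $\Lambda$ | $\mathbb E_0\sum_g\lvert W_g\rvert\le\Lambda N$ |
| Page load $B$ | each address receives at most $B$ records in expectation |
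| Address space $A$ | there are at most $A$ addresses |
| Reads $t$ | every search reads at most $t$ addresses |

A search **reaches** a vector if it reads a record of that vector's group. Recall is the expected fraction of the true $k$ nearest neighbors that are reached. For planted queries, it is the probability of reaching $X$. A search that re-ranks from the SSD must reach every vector it returns, so our lower bounds apply to its usual recall.

RaBitQ-SSD is local when its centroids are trained on a separate sample. Its groups are the clusters, its summaries are the prefixes and factors, and its records are the pages. All five pipelines of [1] are adaptive searches, with I/O timing treated as independent randomness. Multi-table hashing and SPANN-style assignment to several centroids are also local, with or without DRAM codes. A proximity graph [10] is not local, because an adjacency list depends on the rest of the collection.

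### 2.3 Split-RaBitQ and Its Error Distribution

Let $o$ and $q$ be unit vectors, and let $o'$ and $q'$ be their images under a common uniformly random rotation. Split-RaBitQ stores $D_m$ signs of $o'$ and estimates $\rho=\langle o,q\rangle$ by
$$\widehat\beta=\frac{D}{D_m}\cdot\frac{\sum_{i\le D_m}\operatorname{sign}(o'_i)\,q'_i}{\|o'\|_1}.$$
Put $U=\|o'\|_1/\sqrt D$ and $U_m=\sum_{i\le D_m}|o'_i|/\sqrt D$. The mean $\bar U$ of $U$ tends to $\sqrt{2/\pi}$ as $D\to\infty$.

**Lemma 2.1** (§3.2 and Appendix A of [1]). *There is a constant $c_1>0$ such that:*

1. *For $0<y\le\sqrt{D_m}/3$, we have $|\widehat\beta-\rho|\le y/\sqrt{D_m}$ except with probability $2e^{-c_1y^2}$.*
2. *The estimate has the same distribution as*
$$\frac{D}{D_mU}\Bigl(\rho\,U_m+\sqrt{1-\rho^2}\,\sqrt{D_m/D-U_m^2}\;Z\Bigr),$$
*where $Z$ is one coordinate of a uniform unit vector in $\mathbb R^{D-1}$, independent of $(U,U_m)$.*
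3. *For $y>0$, we have $|U-\bar U|\le y/\sqrt D$ and $|U_m-(D_m/D)\bar U|\le y\sqrt{D_m}/D$ except with probability $4e^{-c_1y^2}$.*

## 3 Splitting a Local Index

### 3.1 Two Simple Designs

A **pruning index** stores each nonempty group once, at an address of its own. It reads group $g$ exactly when a score computed from $(g,M_g,q)$ exceeds a fixed threshold.

A **bucket index** keeps no summaries. Each group writes its contents at several addresses, and the query alone determines which addresses are read.

Both designs issue all their reads in one batch. The first uses DRAM but neither replicates groups nor shares pages between them. The second may do both, but uses no DRAM.

### 3.2 The Splitting Theorem

**Theorem 3.1** (Splitting). *Fix any data and query distributions, and any distance for which spheres around queries have $\gamma$-measure zero. Let $k\ge1$ and $0<\varepsilon<1$. For a local index with the parameters of §2.2, put*
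$$\ell=\bigl\lceil48\,\varepsilon^{-1}\ln(2/\varepsilon)\bigr\rceil,\qquad t'=\ell\,t\,\bigl(3+\ln(\ell A)\bigr).$$
*Then there exist, on the same groups,*

- *a pruning index with the same summaries that makes at most $t'$ reads in expectation under $\mathbb P_0$, and*
- *a bucket index with replication $\ell\Lambda$ and page load $\ell B$ that makes at most $t'$ reads,*

*whose combined recall@$k$ is at least that of the original index minus $\varepsilon$.*

The theorem follows from a version for planted queries.

**Proposition 3.2.** *For every local index, kernel $\kappa$ and integer $\ell\ge1$, there are two indexes with the costs above such that*
$$\mathbb P[\text{the original index reaches }X\text{ and neither new index does}]\le3/\ell.$$

The proofs are given in Appendix A. They have two steps.

**Removing adaptivity.** The query samples an imaginary SSD consistent with the DRAM contents and runs the search on it. This run can go astray when it meets an imaginary record of the neighbor's own group. We therefore let each group also write where a few imaginary versions of itself would have written. By symmetry, the run usually meets one of these extra records in time.

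**Separating the resources.** We choose buckets greedily, without looking at DRAM, until no address offers much additional recall. We also shortlist the groups whose own summaries give strong evidence. The remaining value of an address is a sum of small independent terms with a small mean. With high probability all these sums are small, so no way of choosing $t$ addresses gains much.

The new indexes depend on the data and query distributions, and we make no claim that they are efficient to compute. Their records hold whole groups, so the theorem is most informative when $K$ is small.

## 4 The Optimal Number of Reads

Fix $\beta\in(0,1)$, $r\in(0,1]$, $\mu,\lambda\ge0$ and $b\in[0,1)$. A sequence of local indexes has **budget** $(\mu,\lambda,b)$ if $K=N^{o(1)}$, $A=N^{O(1)}$, and
$$m\le(\mu+o(1))\log N,\qquad\Lambda\le N^{\lambda+o(1)},\qquad B\le N^{b+o(1)}.$$
Define
$$\tau_{\rm mem}=\Bigl(s^2-\frac{\beta^2\mu}{r}\Bigr)_+,\qquad
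\tau_{\rm disk}=\bigl(s\sqrt{1-b}-\beta\sqrt\lambda\bigr)_+^2,\qquad
\tau^*=\min\{\tau_{\rm mem},\tau_{\rm disk}\}.$$

**Theorem 4.1** (Codes or copies). *Consider the random instance with correlation $\beta$.*

1. *In any dimension, local indexes with budget $(\mu,\lambda,b)$ and recall at least $r-o(1)$ need $t\ge N^{\tau^*-o(1)}$ reads.*
2. *If $D\ge\log^3N$, there are such indexes with $t\le N^{\tau^*+o(1)}$, and their reads are non-adaptive.*

The proof is given in Appendix B.

**Discussion.** The exponent $\tau_{\rm mem}$ does not involve the SSD budget, and $\tau_{\rm disk}$ does not involve the DRAM budget. At every budget, one of the two resources can therefore be discarded without changing the optimal exponent. The table gives $\tau^*$ for $\beta=1/2$, $r=1$ and $b=0$.

| | $\mu=0$ | $\mu=1$ | $\mu=5/3$ | $\mu=2$ | $\mu=3$ |
|---|---|---|---|---|---|
| $\lambda=0$ | $3/4$ | $1/2$ | $1/3$ | $1/4$ | $0$ |
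| $\lambda=1/3$ | $1/3$ | $1/3$ | $1/3$ | $1/4$ | $0$ |

With $N^{1/3}$ copies per vector, the first $\frac53\log N$ bits of DRAM per vector do not lower the exponent. Beyond that point, the copies no longer lower it.

**The role of locality.** Some restriction on construction is necessary. McCauley [11] uses function inversion to obtain a near-linear-space structure whose query exponent is below $1-\beta^2$, which is $\tau^*$ at budget $(0,0,0)$. That structure is adaptive, and its tables link unrelated vectors across the collection. Theorem 4.1 shows that adaptivity alone cannot produce such a gain.

## 5 The Remaining Room in Split-RaBitQ

We consider an **idealized Split-RaBitQ index** on the random instance. Vectors are scaled to unit length and quantized relative to the origin. The coarse quantizer and its probing rule are the random product quantizer of Appendix B.3 with $\mu=0$ and $r=1$, which takes $o(\log N)$ bits per vector. A vector in a probed group is fetched when
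$$\widehat\beta\ge\beta-(\log N)^{-1/4}.$$
This corresponds to pruning against the final distance threshold from the start.

**Theorem 5.1.** *Let $D\ge\log^3N$ and $D_m=\lceil\mu\log N\rceil$ for a constant $\mu>0$. The idealized index has recall $1-o(1)$. The expected number of vectors it fetches is $N^{\tau+o(1)}$, where*
$$\tau=\Bigl(s^2-\frac{\beta^2\mu}{\pi\ln2}\Bigr)_+.$$

The proof is given in Appendix C. Pages holding $N^{o(1)}$ vectors leave this exponent unchanged. At $\lambda=b=0$ and $r=1$, Theorem 4.1 gives $\tau^*=(s^2-\beta^2\mu)_+$, and comparing the two exponents yields the following.

**Corollary 5.2.** *In the setting of Theorem 5.1, suppose $\tau>0$. Local indexes with budget $(\mu',0,0)$ and recall $1-o(1)$ can make $N^{\tau+o(1)}$ reads or fewer if and only if $\mu'\ge\mu/(\pi\ln2)$.*

Within this class, changes to the code, estimator, page layout and read schedule can together save a factor of $\pi\ln2$ in memory, and no more. A change of code alone attains this factor.

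## 6 Related Work

**Hashing and external memory.** The list-of-points bound of [5] is the case $\mu=b=0$ of Theorem 4.1 for non-adaptive probes. Our bucket construction is the known asymmetric filter scheme [4, 5, 6], and our use of hypercontractivity follows [5]. Andoni and Razenshteyn [12] bound data-dependent hashing when the hash functions have short descriptions, which excludes a code for every vector. Goswami, Jacob and Pagh [13] prove I/O bounds for $k$-nearest-neighbor search in the indexability model, where locating the right pages is free.

**Compression for similarity search.** Ahlswede and Csiszár [7], Tuncel [8], and Ingber, Courtade and Weissman [9] characterize how well short codes reject false matches. The exponent $\tau_{\rm mem}$ is the analogue of these results for our instance. Hadar and Shayevitz [14] obtain variance of order $1/(2m\ln2)$ for estimating a small correlation from $m$ bits. Sign bits give $\pi/(2m)$, so the constant $\pi\ln2$ is already visible for a single pair of vectors. Memory vectors [15] summarize a group jointly, which local indexes also permit.

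We do not claim either branch of Theorem 4.1 in isolation as new. Our contribution is the splitting theorem, which shows that the better branch bounds all adaptive local indexes that use both resources.

## 7 Conclusion

For independently sampled data, a local index splits into a pruning index and a bucket index at modest cost. On the random instance with small groups, this determines the optimal read exponent and shows that codes and copies do not reinforce each other. The bounds are asymptotic and do not limit constant-factor gains in throughput. We leave open the trade-off for indexes that link vectors across groups, including proximity graphs.

## Appendix A: Analysis of the Split

We fix the seed, including the coins of the search. All bounds hold for each seed and can be averaged afterwards.

The *state* $\Sigma_g$ of a group consists of its contents, summary, addresses and records. Let $G$ be the group of the planted vector. We use two standard facts about Poisson processes [16].

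**Independence.** Under $\mathbb P_0$, the states are independent. Under $\mathbb P$, given $(q,G,\Sigma_G)$, the other states are independent and have their $\mathbb P_0$ laws.

**Mecke's formula.** For every nonnegative $\phi$ and every $q$,
$$\mathbb E[\phi(X,G,\Sigma)\mid q]=\frac1N\,\mathbb E_0\sum_g\sum_{x\in C_g}\kappa(x,q)\,\phi(x,g,\Sigma).\tag{1}$$
The formula remains valid if $\phi$ uses additional independent coins.

### A.1 Removing Adaptivity

A *resample* of group $g$ is a fresh draw from the $\mathbb P_0$ law of $\Sigma_g$ conditioned on $M_g$. Each group draws $\ell-1$ resamples, with address sets $W_g^{(1)},\dots,W_g^{(\ell-1)}$, and puts
$$W'_g=W_g\cup W_g^{(1)}\cup\dots\cup W_g^{(\ell-1)}.$$
Under $\mathbb P_0$, a resample has the same law as the state. Hence the sets $W'_g$ have replication at most $\ell\Lambda$ and page load at most $\ell B$.

Now draw one more resample of every group, with address set $W_g^{(0)}$. Run the original search on the SSD formed by these resamples, and let $S$ be the set of addresses it requests. Then $|S|\le t$, and $S$ is computed from $(M,q)$ and fresh coins.

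**Lemma A.1.** *For every event $F$ determined by $(q,G,M,W'_G)$,*
$$\mathbb P[F,\ \text{the original search reaches }X]\le\mathbb P[F,\ S\cap W'_G\ne\emptyset]+1/\ell.$$

*Proof.* Given $q$, $G$, $M$, and the state and resamples of $G$, the true states of the other groups have the same joint law as their resamples. We may therefore compute $S$ from the true states of all groups $g\ne G$ without changing the law of $(q,G,M,W'_G,S)$.

Condition on $q$, $G$ and all true states. Let $a_1,a_2,\dots$ be the addresses, at most $t$ of them, that the search requests if the records of $G$ are deleted from the SSD. If the search is undefined on this input, extend it arbitrarily. For an address set $W$, let $i(W)$ be the least $i$ with $a_i\in W$, or $\infty$ if there is none.

The true search follows this sequence through step $i(W_G)$, so it reaches $X$ exactly when $i(W_G)<\infty$. The run defining $S$ follows the sequence through step $i(W_G^{(0)})$. If the true search reaches $X$ and $S\cap W'_G=\emptyset$, we must have
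$$i(W_G^{(0)})<i(W'_G).$$
Then $i(W_G^{(0)})$ is the strict minimum of the $\ell$ independent, identically distributed values $i(W_G^{(0)}),\dots,i(W_G^{(\ell-1)})$. This has probability at most $1/\ell$. ∎

### A.2 Proof of Proposition 3.2

Put $u=3+\ln(\ell A)$ and $\theta=1/t'=1/(\ell ut)$.

*The bucket index.* Group $g$ writes its contents at every address in $W'_g$. For each $q$, start with $S_0=\emptyset$. As long as some address $a$ satisfies
$$\mathbb P[a\in W'_G,\ W'_G\cap S_0=\emptyset\mid q]>\theta,$$
add the first such address to $S_0$. The events used in successive steps are disjoint, so the final set $S_0(q)$ has at most $t'$ elements. The bucket index reads $S_0(q)$.

*The pruning index.* Define the score
$$z_g=\frac1N\,\mathbb E_0\Bigl[\sum_{x\in C_g}\kappa(x,q)\Bigm| M_g,q\Bigr],\tag{2}$$
and read group $g$ when $z_g>\theta$. Since $\mathbb E_0\sum_gz_g=1$, the expected number of reads is at most $t'$.

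*The remaining value of an address.* Let
$$F=\{z_G\le\theta,\ W'_G\cap S_0(q)=\emptyset\}$$
be the event that neither new index reaches $X$. Define
$$p_g(a)=\frac{\mathbf 1\{z_g\le\theta\}}{N}\;\mathbb E_0\Bigl[\mathbf 1\{a\in W'_g,\ W'_g\cap S_0(q)=\emptyset\}\sum_{x\in C_g}\kappa(x,q)\Bigm| M_g,q\Bigr].$$
This quantity depends only on $(M_g,q)$. By (1) and the stopping rule for $S_0$,
$$0\le p_g(a)\le\theta,\qquad\sum_g\mathbb E_0[p_g(a)\mid q]\le\theta.\tag{3}$$
Call $a$ *heavy* if $\sum_gp_g(a)>u\theta$, and *light* otherwise.

*Heavy addresses.* Under $\mathbb P$, condition on $(q,G)$. The variables $Z_g=p_g(a)/\theta$ with $g\ne G$ are independent. By (3), they lie in $[0,1]$ and their means sum to at most one. The inequality $e^z\le1+(e-1)z$ on $[0,1]$ gives
$$\mathbb E\Bigl[\exp\Bigl(\sum_{g\ne G}Z_g\Bigr)\Bigm|q,G\Bigr]\le e^{e-1}.$$
If $a$ is heavy, then $\sum_{g\ne G}Z_g>u-1$. Markov's inequality and a union bound give
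$$\mathbb P[\text{some address is heavy}]\le Ae^{e-u}\le1/\ell.$$

*Light addresses.* Apply a union bound and (1), and then condition on $(M,q,S)$. Under $\mathbb P_0$, the resulting conditional law of $(C_g,W'_g)$ depends only on $M_g$. Therefore
$$\mathbb P[F,\ S\cap W'_G\text{ contains a light address}]
\le\mathbb E_0\sum_{\substack{a\in S\\ a\text{ light}}}\sum_gp_g(a)\le tu\theta=1/\ell.$$

Thus $\mathbb P[F,\ S\cap W'_G\ne\emptyset]\le2/\ell$, and Lemma A.1 completes the proof. ∎

### A.3 Proof of Theorem 3.1

Let $h=\min\{N,\,8k\ln(2/\varepsilon)\}$. Let $\mathcal B_q$ be a ball around $q$ of $\gamma$-measure $h/N$, taken to be the whole space if $h=N$. Apply Proposition 3.2 with
$$\kappa(x,q)=\frac Nh\,\mathbf 1\{x\in\mathcal B_q\}.$$

Call a vector *lost* if the original index reaches it and neither new index does. By (1), the expected number of lost vectors in $\mathcal B_q$ under $\mathbb P_0$ is
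$$h\,\mathbb P[X\text{ is lost}]\le3h/\ell\le k\varepsilon/2.$$

If $h=N$, we are done. Otherwise $h\ge2k$, and $\mathcal B_q$ contains the $k$ nearest neighbors unless a Poisson($h$) variable falls below $k$. That has probability at most $e^{-h/8}\le\varepsilon/2$. The total loss in recall@$k$ is at most $\varepsilon$. ∎

## Appendix B: Analysis of the Random Instance

Here $\gamma$ is uniform on the cube. Write $Tf(q)=\int f(x)\kappa(x,q)\,d\gamma(x)$. Norms and inner products of functions are taken with respect to $\gamma$.

### B.1 A Bound for Both Designs

The two-function hypercontractivity theorem [17, Chapter 10] states that $\langle Tf,f'\rangle\le\|f\|_p\|f'\|_{p'}$ whenever $p,p'>1$ and $(p-1)(p'-1)=\beta^2$.

**Lemma B.1.** *Let $w_i\ge0$ be weights, let $R_i$ be subsets of the cube, and let $0\le f_i\le H$ be functions with means $\alpha_i\le\alpha$. Suppose $\sum_iw_i\alpha_i\le V$ and $\sum_iw_i\gamma(R_i)\le t'$. Then for every $h>0$,*
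$$\sum_iw_i\langle Tf_i,\mathbf 1_{R_i}\rangle\le\Bigl(\alpha^{s^2}H^{h+\beta^2}V^{(1+1/h)\beta^2}(t')^{1+h}\Bigr)^{\zeta},\qquad\zeta=\frac{h}{(1+h)(h+\beta^2)}.$$

*Proof.* Take $p=1+h$ and $p'=1+\beta^2/h$. Then
$$1-\frac1p=\zeta(h+\beta^2),\qquad\frac1{p'}=\zeta(1+h),\qquad1-\frac1{p'}=\zeta\Bigl(1+\frac1h\Bigr)\beta^2,$$
and $1/p+1/p'-1=\zeta s^2$. Since $\|f_i\|_p\le H^{1-1/p}\alpha_i^{1/p}$, hypercontractivity gives
$$\langle Tf_i,\mathbf 1_{R_i}\rangle\le H^{1-1/p}\,\alpha^{\zeta s^2}\,\alpha_i^{1-1/p'}\gamma(R_i)^{1/p'}.$$
Sum with the weights $w_i$ and apply Hölder's inequality. ∎

### B.2 Proof of Theorem 4.1(1)

If $\tau^*=0$ there is nothing to prove. Otherwise, suppose that $t\le N^\tau$ along a subsequence, for a constant $0\le\tau<\tau^*$. Fix a seed with recall at least $r-o(1)$. Apply Proposition 3.2 with $\ell=\lceil\log N\rceil$, so that $t'\le N^{\tau+o(1)}$. Put $K'=(K+1)\log N$.

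*The bucket index has recall $o(1)$.* We have $\mathbb E|C_G|\le K+1$, so $|C_G|\le K'$ with probability $1-o(1)$. Let
$$f_a(x)=\mathbb P[a\in W'_G,\ |C_G|\le K'\mid X=x],\qquad R_a=\{q:a\in S_0(q)\}.$$
By (1), each $f_a$ has mean at most $K'\ell B/N$, and the means sum to at most $K'\ell\Lambda$. Also $\sum_a\gamma(R_a)\le t'$.

Given $X$, the query is independent of $(C_G,W'_G)$. The recall of the bucket index is therefore at most $o(1)+\sum_a\langle Tf_a,\mathbf 1_{R_a}\rangle$. Lemma B.1 with $H=1$ bounds the sum by $N^{\zeta E+o(1)}$, where
$$E=-s^2(1-b)+(1+1/h)\beta^2\lambda+(1+h)\tau.$$
The infimum of $E$ over $h>0$ is $(\sqrt\tau+\beta\sqrt\lambda)^2-s^2(1-b)$. This is negative because $\tau<\tau_{\rm disk}$, so a suitable constant $h$ makes the sum $o(1)$.

*The cost of the summaries.* Let $\nu_g(x)$ be the expected multiplicity of $x$ in $C_g$ given $M_g$, under $\mathbb P_0$. Its mean is $\bar\nu_g(x)=N\gamma(x)c(g\mid x)$.

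Let $P$ be any law on multisets with mean multiplicities $\nu$. Comparing two Poisson likelihoods gives, in nats,
$$\mathrm{KL}(P\,\|\,\mathrm{Poi}(\bar\nu))=\mathrm{KL}(P\,\|\,\mathrm{Poi}(\nu))+\sum_x\Bigl(\nu(x)\ln\frac{\nu(x)}{\bar\nu(x)}-\nu(x)+\bar\nu(x)\Bigr).$$
Apply this to the law of $C_g$ given $M_g$, and average over $M_g$. The linear terms cancel, so in bits
$$\mathbb E_0\sum_x\nu_g(x)\log\frac{\nu_g(x)}{\bar\nu_g(x)}\le I(C_g;M_g).$$
The summaries are independent, so their entropies sum to at most $mN$. The same bound therefore holds for these mutual informations.

Let $\xi=\log(\nu_G(X)/\bar\nu_G(X))$. By (1), $\mathbb E\xi\le m$ and $\mathbb E2^{-\xi}\le1$. Since $(-\xi)_+\le2^{-\xi}$, we obtain $\mathbb E\xi_+\le m+1$. Put $f_g=\nu_g/(N\gamma)$, so that $f_G(X)\le2^\xi$. For any constant $\mu'>0$, Markov's inequality gives
$$\mathbb P[f_G(X)>N^{\mu'}]\le\mu/\mu'+o(1).\tag{4}$$

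*The pruning index has recall bounded away from $r$.* Because $\tau<\tau_{\rm mem}$, we can choose $\mu'>\mu/r$ with $\tau<s^2-\beta^2\mu'$. Let $n_g=\sum_x\nu_g(x)$. By (1) and Jensen's inequality,
$$\mathbb E\,n_G=\frac1N\sum_g\mathbb E_0\,n_g^2\le\frac1N\sum_g\mathbb E_0|C_g|^2\le K+1.$$
Hence $n_G\le K'$ with probability $1-o(1)$.

The score (2) equals $Tf_g(q)$. Put
$$R_g=\{q:Tf_g(q)>\theta\},\qquad\tilde f_g=f_g\,\mathbf 1\{f_g\le N^{\mu'},\ n_g\le K'\}.$$
By (1) and (4), the recall of the pruning index is at most
$$\frac{\mu}{\mu'}+o(1)+\mathbb E_0\sum_g\langle T\tilde f_g,\mathbf 1_{R_g}\rangle.$$
Apply Lemma B.1 with one term for each group and each value of its summary, weighted by the probability of that value. We may take $H=N^{\mu'}$, $\alpha=K'/N$ and $V=1$. The last term above is then at most $N^{\zeta E'+o(1)}$, where
$$E'=-s^2+(h+\beta^2)\mu'+(1+h)\tau.$$
This is negative for a small constant $h>0$.

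Proposition 3.2 now bounds the original recall by $\mu/\mu'+o(1)$. Since $\mu/\mu'<r$, this is a contradiction. ∎

### B.3 Proof of Theorem 4.1(2)

Let $Y_n$ be a sum of $n$ independent uniform signs. For $y\ge0$, Hoeffding's inequality gives $\Pr[Y_n\ge y]\le e^{-y^2/(2n)}$. If $n=\Omega(\log^2N)$, $n\le\log^3N$ and $|y|=O(\sqrt{n\log N})$, Stirling's formula gives
$$\Pr[y\le Y_n<y+2]\ge\exp\Bigl(-\frac{y^2}{2n}-O(\log\log N)\Bigr).\tag{5}$$
Put $d=\lceil\log^2N\rceil$ and $\sigma=\sqrt{2d\ln N}$. It suffices to bound the expected number of reads, because stopping at $\log N$ times that bound loses only $o(1)$ recall.

*Attaining $\tau_{\rm mem}$.* We use a random product quantizer [18]. Let $\chi=1+\mu/r$ and $v=\lceil\log\log N\rceil$, and take $v$ disjoint blocks of $d$ coordinates. A word $w\in\{\pm1\}^d$ *covers* a block $y$ if $\langle w,y\rangle\ge\sqrt{\chi/v}\,\sigma$. A uniform word covers a given block with a probability $p$ satisfying
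$$N^{-\chi/v}e^{-O(\log\log N)}\le p\le N^{-\chi/v}.$$
Give each block $\lceil p^{-1}\log N\rceil$ independent uniform words. With probability $1-o(1)$, all blocks of a given vector are covered. Its codeword is then the concatenation of the first covering words. The number of possible codewords is $J=N^{\chi+o(1)}$.

A vector with a codeword joins that codeword's group with probability $r$. All other vectors are spread uniformly over $N$ further groups, which store nothing. Every group has expected size at most one.

The summary of a codeword's group is one bit that says whether it is nonempty. At most $rN$ of these $J$ bits are set in expectation. By concavity, their entropy is at most
$$rN\log\frac{eJ}{rN}=(\mu+o(1))N\log N.$$

Each nonempty codeword group is stored at its own address. The search reads those whose codeword $w$ satisfies
$$\langle w,q\rangle\ge\beta\sqrt{\chi v}\,\sigma-\sqrt{vd}\,\log\log N.\tag{6}$$
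Given $X$ and its codeword, the left side has mean at least $\beta\sqrt{\chi v}\,\sigma$ and variance at most $vd$. Chebyshev's inequality gives recall $r-o(1)$.

The query is uniform and independent of the other vectors and their codewords. By Hoeffding's inequality and (5), each of these codewords passes (6) with probability $N^{-\beta^2\chi+o(1)}$. The expected number of reads is at most $1+N^{1-\beta^2\chi+o(1)}=N^{\tau_{\rm mem}+o(1)}$.

*Attaining $\tau_{\rm disk}$.* Now let $\chi=1-b$. Decrease $\lambda$ if necessary so that $\beta\sqrt\lambda\le s\sqrt\chi$, and put $\eta=\beta\sqrt\chi+s\sqrt\lambda$. Use only the first $d$ coordinates. Spread the vectors uniformly over $N$ groups, and keep no summaries.

Associate an independent uniform word $w$ with each of $J$ addresses. A group writes its contents there if it has a vector $x$ with $\langle w,x\rangle\ge\sqrt\chi\,\sigma$. The query reads the address if $\langle w,q\rangle\ge\eta\sigma$.

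With probability $1-o(1)$, the vectors $X$ and $q$ agree on $(1+\beta)d/2\pm d^{2/3}$ coordinates. Split $\langle w,X\rangle=Y+Y'$ into the independent sums over the agreeing and disagreeing coordinates, so that $\langle w,q\rangle=Y-Y'$. Apply (5) to $Y$ at $(\sqrt\chi+\eta)\sigma/2+2$ and to $Y'$ at $(\sqrt\chi-\eta)\sigma/2$. Both tests pass with probability at least $N^{-E-o(1)}$, where
$$E=\frac{(\sqrt\chi+\eta)^2}{2(1+\beta)}+\frac{(\sqrt\chi-\eta)^2}{2(1-\beta)}=\chi+\lambda.$$

Thus some $J=N^{\chi+\lambda+o(1)}$ gives recall $1-o(1)$. By Hoeffding's inequality, for every seed the page load is at most $N^{1-\chi}=N^b$ and the replication is at most $JN^{-\chi}=N^{\lambda+o(1)}$. The expected number of reads is at most $JN^{-\eta^2}$, and
$$\chi+\lambda-\eta^2=(s\sqrt\chi-\beta\sqrt\lambda)^2=\tau_{\rm disk}.$$
The better of the two indexes attains $\tau^*$. ∎

## Appendix C: Proof of Theorem 5.1

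Put $\delta=(\log N)^{-1/4}$.

*Recall.* The planted vector lies in a probed group with probability $1-o(1)$, by Appendix B.3. Its normalized inner product with the query is at least $\beta-\delta/2$ with probability $1-o(1)$. By Lemma 2.1(1) with $y=\delta\sqrt{D_m}/2$, the estimation error is at most $\delta/2$ with probability $1-o(1)$. When all three events hold, the vector is fetched.

*Other vectors.* Each other vector lies in a probed group with probability $N^{-\beta^2+o(1)}$, by the analysis of (6) with $\chi=1$. Since $D\ge\log^3N$, its normalized inner product $\rho$ with the query satisfies $|\rho|\le\delta$ except with probability $N^{-\omega(1)}$.

Fix such a pair of vectors. The rotation is independent of the pair and of the coarse quantizer. Apply Lemma 2.1(3) with $y=(\log N)^{0.6}$. Except with probability $N^{-\omega(1)}$,
$$U=\sqrt{2/\pi}+o(1),\qquad\frac{D}{D_m}U_m=O\bigl((\log N)^{0.1}\bigr).$$
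On this event, $\rho DU_m/(D_mU)=o(1)$ and $U_m^2=o(D_m/D)$. The expression in Lemma 2.1(2) therefore equals
$$o(1)+(1+o(1))\sqrt{\frac{\pi D}{2D_m}}\;Z,$$
uniformly in $\rho$.

The density of $Z$ is proportional to $(1-z^2)^{(D-4)/2}$. Hence $\Pr[Z\ge z]=\exp(-(1+o(1))Dz^2/2)$ whenever $z\to0^+$ and $Dz^2\to\infty$. Taking $z=(\beta+o(1))\sqrt{2D_m/(\pi D)}$ gives
$$\Pr[\widehat\beta\ge\beta-\delta]=\exp\Bigl(-(1+o(1))\frac{\beta^2D_m}{\pi}\Bigr)=N^{-\beta^2\mu/(\pi\ln2)+o(1)}.$$

Multiplying by $N$ and by the probing probability, the expected number of other vectors fetched is $N^{s^2-\beta^2\mu/(\pi\ln2)+o(1)}$. Adding the planted vector gives the theorem. ∎
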